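# NEAR-OPTIMALITY OF THE PROJECTION METHOD FOR SPARSE QUASI COMPLEMENTARITY PROBLEMS THAT ARE CONTRACTIVE IN THE MAXIMUM NORM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the problem

$$u-m(u)\ge 0,\qquad T(u)\ge 0,\qquad (u-m(u),T(u))=0,$$

when $m$ and $I-\rho T$ are $\gamma$-contractions in the maximum norm, have a known sparsity pattern, and are accessible only through evaluations of their components. The projection method reduces the error by the factor $\gamma^k$ with $k$ evaluations per component. We prove that, for $1-\gamma\le c/\log 2k$ and in a suitable dimension polynomial in $k$, no method with the same total number of evaluations can guarantee a factor below $\gamma^{Ck\log 2k}$. The method may be randomized, use derivatives, and visit the components in any order. The bound holds even if $m$ is isotone and each component depends on two variables.

For a fixed number $d\ge2$ of variables per component, $\gamma\ge1/2$ and $Q\le(1-\gamma)^{1-d}$, we also show that $Q$ simultaneous evaluations per component reduce the worst-case number of rounds by a factor of order $Q^{1/(d-1)}$. This is best possible up to logarithmic factors.

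**KEY WORDS AND PHRASES.** Quasi complementarity problem, projection method, sparsity, contraction, oracle complexity, parallel algorithms.

**2020 AMS SUBJECT CLASSIFICATION CODE.** 90C33, 65K15, 68Q17, 47H09.

## 1. INTRODUCTION.

Quasi complementarity problems are obstacle problems in which the obstacle depends on the solution. Building on the work of Mangasarian [2], Ahn [3] and Pang [4], Noor [1] studied a family of projection methods for them, including projected Jacobi and SOR methods. These methods are meant for large structured problems, and their convergence rests on a contraction estimate. With contraction factor $\gamma$, the estimate gives accuracy $\varepsilon$ after about

$$\nu=\frac{\ln(1/\varepsilon)}{1-\gamma}$$

steps, which is slow when $\gamma$ is near one. Noor closes his paper by calling for improved algorithms.

The obvious resource is sparsity. Suppose that each row and column of the Jacobian has a bounded number of nonzero entries, in known places. Then a bounded number of evaluations gives a finite difference Jacobian, as observed by Curtis, Powell and Reid [5]. An affine problem is thereby identified completely, whatever the value of $\gamma$. It is natural to ask whether a Newton-type method, or a well chosen order of relaxation, can achieve a comparable saving for nonlinear problems.

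The lower bounds known to us do not decide this. Those in the Euclidean norm [6,7] treat general methods by hiding a rotation, which destroys sparsity. The bound of Goyal and Grand-Clément [8] in the maximum norm confines the iterates to the span of earlier residuals. The recent bounds in [9] concern mappings that are not required to be sparse. On the positive side, Chen, Li and Yannakakis [10,11] find a point with residual $\varepsilon$ for any maximum norm contraction of $[0,1]^n$ with $O(n\log(1/\varepsilon))$ evaluations of the whole mapping.

We show that sparsity saves at most a logarithmic factor in the worst case. For $\gamma$ near one and $(1-\gamma)\log 2\nu$ small, there are isotone problems with two variables per component on which every method needs $\Omega(\nu/\log\nu)$ evaluations per component on average (Theorem 4.2 and Corollary 4.1). With one variable per component, $O(\log(1/\varepsilon))$ suffice. Sparsity does help in parallel computation, and we determine by how much, up to logarithmic factors (Corollary 4.2). These results concern contractions in the maximum norm. They count evaluations, and say nothing about running time when formulas for the mappings are supplied.

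The main proof uses a search problem of a type known in decision tree complexity. It combines the pointer construction of Göös, Pitassi and Watson [12] with the cheat sheet idea of Aaronson, Ben-David and Kothari [13]. Hiding a sign as a product of random shares, and removing negations by doubling the variables, are standard devices. The new step is to place many independent searches in the same components of one sparse contraction, so that its fixed point answers all of them.

Section 2 describes the model and two constructions. The algorithms are given in Section 3, and the upper and lower bounds are proved in Section 4.

## 2. PRELIMINARIES AND BASIC RESULTS.

Throughout, $\|\cdot\|$ is the maximum norm, $e=(1,\dots,1)$, $t_+=\max(t,0)$, and $\log$ has base two. The projection onto a box $X$ is written $P_X$. A mapping is isotone if it preserves the componentwise order.

For $\rho>0$, the problem

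$$u-m(u)\ge0,\qquad T(u)\ge0,\qquad (u-m(u),T(u))=0 \tag{2.1}$$

is equivalent to $u=f(u)$, where

$$f(u)=m(u)+[u-\rho T(u)-m(u)]_+=\max\{m(u),\,u-\rho T(u)\}. \tag{2.2}$$

**Definition 2.1.** Let $0<\gamma<1$. Problem (2.1) belongs to the class $\mathcal P(d,\gamma)$ if

(i) $m$ and $I-\rho T$ are $\gamma$-Lipschitz on $\mathbb R^n$;

(ii) their $i$th components depend only on the variables in a set $S_i$ with $|S_i|\le d$;

(iii) the solution satisfies $\|u\|\le1$.

By (i), $f$ is a $\gamma$-contraction, so the solution exists and is unique. Condition (iii) is a normalization.

**Remark 2.1.** Noor uses both a matrix condition $|m(u)-m(v)|\le N|u-v|$ and a Lipschitz condition in norm. If the row sums of $N$ are at most $\gamma$, then $m$ satisfies (i). The component $\gamma\max(u_1,u_2)$ shows that the converse fails. We claim no lower bound for the smaller class defined by such a matrix, or for the Euclidean hypotheses of [1, Theorem 4.3].

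A *method* knows $n,\gamma,\rho$ and the sets $S_i$. In an *evaluation*, it chooses an index $i$ and a point, and receives the germs of $m_i$ and $T_i$ at that point. In particular, it receives their values and all derivatives that exist. Its choices may be random and may depend on all earlier answers. All other computation is free. Our own algorithms use function values only.

A *round of width $Q$* consists of at most $Q$ evaluations of each component, all chosen before any of them is answered. Evaluating $m$, $T$ and their Jacobians at one point therefore costs $n$ evaluations, and is a round of width one. A method with a given allowance of evaluations or rounds is stopped when the allowance is used up, whatever answers it has received.

A *test mapping of order $d$* is a piecewise affine isotone $\gamma$-contraction $m$ whose fixed point lies in $[-1,1]^n$, such that each component depends on at most $d$ variables and each variable enters at most two components. With $T(u)=u+e$ and $\rho=1$ we have $f=\max\{m,-e\}$. We thus obtain a problem in $\mathcal P(d,\gamma)$ whose solution is the fixed point of $m$.

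We build test mappings from circuits. A *gate* is either the negation $y\mapsto-y$, or a piecewise affine, isotone, 1-Lipschitz function of at most $d$ real arguments. Constants are allowed. A *circuit* is an acyclic network of inputs and gates. Its size is its number of nodes, and its *wiring* is its graph together with the positions of the negations.

**Lemma 2.1.** *Fix a wiring of size $S\ge2$ and depth $D_0$, with as many outputs as inputs. It determines positive integers $n=O_d(S)$ and $D=O_d(D_0+\log S)$, and a sparsity pattern, with the following property.*

*Let $0<\gamma<1$ and $\delta=\gamma^{-D}-1$. Suppose that the gates are chosen so that, at some input $x$, the output is $(1+\delta)x$ and all node values lie in $[-1,1]$. Then there is a test mapping of order $d$ on $\mathbb R^n$, with this pattern, whose fixed point contains $x$ in prescribed coordinates. An evaluation reveals at most the germ of one gate at one point, and each gate can be examined through only two components.*

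PROOF. Append an identity gate to each output. By the theorem of Hoover, Klawe and Pippenger [14], identity gates can be inserted so that every node is used at most twice, the size is $O_d(S)$, and the depth is $O_d(D_0+\log S)$.

Next give each node a twin, which will carry its negative. The twin of an isotone gate $g$ applies $y\mapsto-g(-y)$ to the twins of the arguments of $g$. A negation now copies the twin of its argument, and its twin copies the argument itself. All gates are then isotone and 1-Lipschitz, and every node is still used at most twice.

Take one coordinate for each node. Let $t_i$ be the depth of node $i$, with $t_i=0$ for inputs, and put $D=1+\max t_i$. For a gate $g_i$ with arguments $j\in S_i$, set

$$m_i(u)=\gamma^{t_i}g_i\big((\gamma^{-t_j}u_j)_{j\in S_i}\big).$$

For an input or twin input $i$, with corresponding output $o$, set $m_i(u)=\gamma^{D-t_o}u_o$. Since $t_i>t_j$ and $D>t_o$, this is an isotone $\gamma$-contraction. The node values at $x$, multiplied by $\gamma^{t_i}$, form its fixed point. The remaining assertions follow from these formulas. ∎

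**Lemma 2.2.** *(a) Let $\ell=d-1\ge1$, and let $\phi:\mathbb R^\ell\to\mathbb R$ be piecewise affine and 1-Lipschitz. If $\bar y$ is the mean of $y_0,\dots,y_\ell$, then both functions*

$$g^\pm_\phi(y)=\bar y\pm\phi\Big(\frac{y_1-\bar y}{\ell},\dots,\frac{y_\ell-\bar y}{\ell}\Big) \tag{2.3}$$

*are gates.*

*(b) There is a circuit of $6(r-1)$ binary maximum and minimum gates, of depth $2\lceil\log r\rceil$, that maps any $r$ pairs $(x+\eta\alpha_c,\,x-\eta\alpha_c)$, with $\eta\ge0$ and $\alpha_c=\pm1$, to $x+\eta\alpha_1\cdots\alpha_r$.*

PROOF. (a) Any increment $\Delta\in\mathbb R^{\ell+1}$ satisfies $|\Delta_l-\bar\Delta|\le\ell(\max\Delta-\bar\Delta)$ for all $l$. Hence $g^\pm_\phi(y+\Delta)-g^\pm_\phi(y)\le\max\Delta$. This gives both isotonicity and the Lipschitz bound.

(b) Combine two pairs $(A^+,A^-)$ and $(B^+,B^-)$ into the pair

$$\max\{\min(A^+,B^+),\min(A^-,B^-)\},\qquad \max\{\min(A^+,B^-),\min(A^-,B^+)\}.$$

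This multiplies their signs. Repeat along a balanced binary tree. ∎

## 3. ALGORITHMS.

The first algorithm is Algorithm 3.7 of [1] for the nonnegative orthant.

**ALGORITHM 3.1.** Put $u_0=0$ and compute $u_{k+1}=f(u_k)$, for $k=0,1,2,\dots$

The second is intended for parallel evaluation. Apart from the centre, it samples each component only on the boundary of a cube, a set of dimension at most $d-1$. We regard $f_i$ as a function on $\mathbb R^{S_i}$.

**ALGORITHM 3.2.** Fix an integer $q$ with $1\le q\le1/(1-\gamma)$. Put $u_0=0$ and $R_0=1$. Given $u_k$ and $R_k$, proceed as follows.

1. Set $\eta=(1-\gamma)R_k/3$, $h=q\eta$ and $X=u_k+[-h,h]^n$. Let $X_i$ be the image of $X$ in $\mathbb R^{S_i}$.
2. Let $Z_i$ consist of the centre of $X_i$ and those points of the grid of spacing $2\eta$ through its vertices that lie on its boundary. Evaluate $f_i$ on $Z_i$.
3. Form the Lipschitz extensions of McShane [15], $\hat f_i(x)=\min_{z\in Z_i}\{f_i(z)+\gamma\|x_{S_i}-z\|\}$.
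4. Solve $u_{k+1}=P_X\hat f(u_{k+1})$, and put $R_{k+1}=R_k-h$.

Since $P_X\hat f$ is a known $\gamma$-contraction, the last step has a unique solution and needs no evaluations. Each iteration is one round of width at most $1+2d(q+1)^{d-1}$.

## 4. CONVERGENCE ANALYSIS.

We begin with the upper bounds.

**THEOREM 4.1.** *For a problem in $\mathcal P(d,\gamma)$ with solution $u$, Algorithm 3.1 satisfies $\|u_k-u\|\le\gamma^k$, and Algorithm 3.2 satisfies*

$$\|u_k-u\|\le R_k=\big(1-q(1-\gamma)/3\big)^k .$$

PROOF. The first assertion is the contraction estimate. For the second, assume $\|u_k-u\|\le R_k$, and write $v=u_{k+1}$ and $E=\|v-u\|$. The functions $f_i$ and $\hat f_i$ are $\gamma$-Lipschitz and agree on $Z_i$. They therefore differ by at most $2\eta$ on the boundary of $X_i$.

If $u_{S_i}\in X_i$, comparison at the centre gives $|\hat f_i(v)-f_i(u)|\le2h$. Otherwise, the segment from $v_{S_i}$ to $u_{S_i}$ meets the boundary at a point $z$, and

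$$|\hat f_i(v)-f_i(u)|\le\gamma\|v_{S_i}-z\|+2\eta+\gamma\|z-u_{S_i}\|\le\gamma E+2\eta .$$

For a closed interval $Y$ and real numbers $y,w$, we have $|P_Y(y)-w|\le\max\{|y-w|,\operatorname{dist}(w,Y)\}$. Since $f(u)=u$, it follows that

$$E\le\max\{R_k-h,\ 2h,\ \gamma E+2\eta\}.$$

Now $h\le R_k/3$, and $E\le\gamma E+2\eta$ implies $E\le2R_k/3$. Thus $E\le R_k-h$ in every case. ∎

For the main lower bound we need a search problem. Let $M\ge100$ be an integer, and let $W$ be the least power of two with $W\ge M^2$. Fix $M\log W$ subsets $H$ of $\{1,\dots,W\}$ such that the symmetric difference of every nonempty subfamily has at least $W/4$ elements. Such subsets exist, because by Hoeffding's inequality random ones fail with probability at most $W^M\exp(-W/8)<1$.

For $\xi\in\{\pm1\}^W$, read the products $\prod_{w\in H}\xi_w$ as $M$ binary words of length $\log W$. This defines a surjection

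$$\pi:\{\pm1\}^W\to\{1,\dots,W\}^M .$$

If $\xi$ is uniform on a fibre of $\pi$, then any fewer than $W/4$ of its entries are independent uniform signs. Indeed, a nonempty set of fewer than $W/4$ indices is not a symmetric difference of the sets $H$, so the product over it has mean zero.

A *board* is an array of signs with $M$ rows. Each row has $W$ *flags* and $W$ *code entries*. To draw a random board, choose a *winner* $b^*\in\{1,\dots,M\}$ and a vector $z\in\{1,\dots,W\}^M$ uniformly and independently. The flag $(b,z_b)$ is $-1$ for each $b\ne b^*$, and all other flags are $+1$. The code entries of row $b^*$ are uniform on $\pi^{-1}(z)$. The other code entries are independent uniform signs.

**Lemma 4.1.** *An algorithm that reads at most $v$ entries of a random board names the winner with probability at most $1/M+6v/(MW)$.*

PROOF. Call row $b$ *exposed* if the algorithm names it, reads at least $W/4$ of its entries, or reads the flag $(b,z_b)$. Consider a board with no winner, in which every flag $(b,z_b)$ is $-1$ and all code entries are independent and uniform. Given $z$, the answers have the same distribution for this board as for a board with winner $b$, until row $b$ is exposed. Hence row $b$ is exposed with the same probability in both cases.

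On the board with no winner, one row is named, and at most $4v/W$ rows have $W/4$ or more entries read. A reading in a row not yet exposed finds its negative flag with conditional probability at most $4/(3W)$. The expected number of exposed rows is therefore at most $1+6v/W$. Averaging over the winner completes the proof. ∎

We can now prove the main result.

**THEOREM 4.2.** *There are absolute constants $c,C>0$ with the following property. Let $k\ge1$ be an integer and $0<1-\gamma\le c/\log2k$. There is a finite family of test mappings of order two, with a common sparsity pattern in a dimension $n\le(2k)^C$, such that the output $\tilde u$ of any method making at most $kn$ evaluations satisfies*

$$\|\tilde u-u\|\ \ge\ \exp\{-C(1-\gamma)k\log2k\}\ \ge\ \gamma^{Ck\log2k}$$

*with probability at least $9/10$ on some member of the family.*

PROOF. *Step 1. The hidden data.* Put $J=C_0k$ and $M=100J^2$, where the absolute integer $C_0$ is chosen in Step 5. Draw $J$ independent boards, with winners $b_t$ and vectors $z^t$. Call the outcome *regular* if the winners are distinct and, for every row $b$, the numbers $z^1_b,\dots,z^J_b$ are distinct. The probability of an irregular outcome is at most

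$$\frac{J^2}{2M}+\frac{MJ^2}{2W}\le\frac1{100}.$$

Let $i$ range over the $2MW$ positions of a board, and let $\beta_{it}$ be the entry of board $t$ at $i$. Split it into $r$ *shares* $\alpha_{it1},\dots,\alpha_{itr}$, which are uniform signs conditioned to have product $\beta_{it}$. The number $r$ is chosen in Step 4. Our family has one member for each regular outcome and each choice of shares.

Fix a regular outcome. For $t=1,\dots,J$ in turn, *assign to level $t$* every position not yet assigned that lies in row $b_t$ or is one of the flags $(b,z^t_b)$.

The wiring described below does not depend on the hidden data or on $\gamma$. Let $D$ and $\delta$ be given by Lemma 2.1. We check in Step 4 that $\delta\le1/4$. Put $a_t=(1-2\delta)^t$. The intervals

$$[(1-\delta)a_t,\ (1+\delta)a_t],\qquad t=1,\dots,J, \tag{4.1}$$

are disjoint and lie in $(0,1)$. The inputs of the circuit are indexed by $(i,t,\sigma)$ with $\sigma=\pm1$. Define

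$$x(i,t,\sigma)=\begin{cases}a_t&\text{if $i$ is assigned to level $t$ and }\beta_{it}=\sigma,\\ -a_t&\text{otherwise.}\end{cases}$$

We construct a circuit that maps $x$ to $(1+\delta)x$.

*Step 2. Reading the assigned entries.* For each position $i$, compute

$$y_1=\min_t\{1-a_t-x(i,t,-1)\},\qquad y_0=\max_t\{a_t-1+x(i,t,+1)\}.$$

If $i$ is assigned to level $t$, then $(y_0,y_1)$ is $(2a_t-1,1)$ when $\beta_{it}=1$, and $(-1,1-2a_t)$ when $\beta_{it}=-1$. In both cases

$$\bar y=\beta_{it}a_t,\qquad y_1-\bar y=1-a_t .$$

If $i$ is unassigned, then $\bar y=0$ and $y_1-\bar y=1$.

For $j=1,\dots,r$, apply to $(y_0,y_1)$ the two gates (2.3) with $\ell=1$ and

$$\phi_{ij}(\zeta)=\sum_{t=1}^J\alpha_{itj}\,\big(\delta a_t-|1-a_t-\zeta|\big)_+ . \tag{4.2}$$

By (4.1), the terms have disjoint closed supports. Thus $\phi_{ij}$ is 1-Lipschitz, and its germ at any point involves at most one share. Combine the $r$ resulting pairs by Lemma 2.2(b), and call the result $o_i$. Then

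$$o_i=\beta_{it}(1+\delta)a_t\quad\text{if $i$ is assigned to level }t, \tag{4.3}$$

and $o_i=0$ if $i$ is unassigned. The gates built from (4.2) are the only ones that depend on the hidden data.

*Step 3. Recovering the assignment.* Fix $t$ and put $\theta=(1+\delta)a_t$. Call a number *true* if it is at least $\theta$, and *false* if it is at most $-\theta$. Write $\wedge,\vee,\neg$ for minimum, maximum and negation. These obey the Boolean rules on true and false numbers. Moreover, one false argument makes a minimum false, and one true argument makes a maximum true, whatever the other arguments are.

Since $a_s>\theta$ for $s<t$, the number

$$\operatorname{old}(i)=\bigvee_{s<t}\ \bigvee_\sigma x(i,s,\sigma)$$

is true if $i$ is assigned before level $t$, and false otherwise. An empty maximum is taken to be $-1$.

Let $i_b$ be the first code position of row $b$, and compute

$$\operatorname{win}(b)=\neg\operatorname{old}(i_b)\ \wedge\bigwedge_{i\text{ a flag of row }b}\big(\operatorname{old}(i)\vee o_i\big).$$

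By regularity, there are three cases.

- If $b=b_t$, then $i_b$ was not assigned earlier. Each flag of the row was either assigned earlier, or is assigned to level $t$ with entry $+1$. By (4.3), $\operatorname{win}(b)$ is true.
- If $b=b_s$ with $s<t$, then $\neg\operatorname{old}(i_b)$ is false, and so is $\operatorname{win}(b)$.
- Otherwise, the flag $i=(b,z^t_b)$ is assigned to level $t$ with entry $-1$. Both $\operatorname{old}(i)$ and $o_i$ are false, and so is $\operatorname{win}(b)$.

The statement $\pi(\xi)_b=w$ is a conjunction of $\log W$ parity conditions. It has a Boolean circuit of size polynomial in $W$ and depth $O(\log W)$. Let $\operatorname{point}(b',b,w)$ be the result of applying this circuit to the numbers $o_i$ at the code positions of row $b'$. All code positions of row $b_t$ are assigned to level $t$. Hence $\operatorname{point}(b_t,b,w)$ is true if $w=z^t_b$, and false otherwise.

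For a code position $i$ of row $b$, compute $\operatorname{new}(i)=\operatorname{win}(b)$. For a flag $i=(b,w)$, compute

$$\operatorname{new}(i)=\neg\operatorname{old}(i)\wedge\Big(\operatorname{win}(b)\vee\bigvee_{b'}\big(\operatorname{win}(b')\wedge\operatorname{point}(b',b,w)\big)\Big).$$

The terms with $b'\ne b_t$ are false. So $\operatorname{new}(i)$ is true if $i$ is assigned to level $t$, and false otherwise. Define the output with index $(i,t,\sigma)$ to be

$$P_{[-\theta,\theta]}\big(\operatorname{new}(i)\wedge\sigma o_i\big).$$

By (4.3), it equals $(1+\delta)x(i,t,\sigma)$. All node values lie in $[-1,1]$, so Lemma 2.1 gives a test mapping whose fixed point contains $x$.

*Step 4. Size and depth.* Compute long maxima and minima by balanced binary trees. Lemma 2.2 accounts for at most $8r$ gates per position. The number of all other nodes is polynomial in $J$ and independent of $r$. Take $r$ equal to this number.

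The circuit then has size at most $18rMW$ and depth $O(\log J)$. Therefore

$$n\le C_1rMW,\qquad D=O(\log J), \tag{4.4}$$

where $C_1$ is absolute and does not depend on $C_0$. For $c$ small enough we have $D(1-\gamma)\le1/8$. Hence $\delta\le2D(1-\gamma)\le1/4$, and

$$a_J\ge\exp(-4\delta J)\ge\exp\{-8DJ(1-\gamma)\}. \tag{4.5}$$

*Step 5. Counting evaluations.* If $\|\tilde u-u\|<a_J$, then the signs of $\tilde u$ determine $x$, and hence all the winners.

Each evaluation reveals at most one share. We may therefore simulate the method by an algorithm that reads board entries, whether or not the outcome is regular. For each entry, it supplies the first $r-1$ distinct shares requested as fresh random signs. It reads the entry only when the last share is requested. By (4.4), it reads at most $kn/r\le C_1kMW$ entries in all.

For some fixed $t$, the expected number of entries read from board $t$ is thus at most $(C_1/C_0)MW$. By Markov's inequality, this number exceeds $v=100(C_1/C_0)MW$ with probability at most $1/100$. The other boards are independent of board $t$, so we may regard them as random choices of the algorithm.

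Take $C_0\ge60000\,C_1$. By Lemma 4.1, the probability of naming $b_t$ is at most

$$\frac1{100}+\frac1M+\frac{6v}{MW}\le\frac3{100}.$$

Conditional on regularity, it is at most $3/99$. Some member of the family therefore has $\|\tilde u-u\|\ge a_J$ with probability at least $9/10$. The theorem follows from (4.4) and (4.5). ∎

Say that a method *reaches accuracy $\varepsilon$* if its error is at most $\varepsilon$ with probability at least $1/2$ on every problem in $\mathcal P(d,\gamma)$, in every dimension.

**Corollary 4.1.** *Let $d\ge2$, $1/2\le\gamma<1$ and $0<\varepsilon\le1/2$. Suppose that $(1-\gamma)\log2\nu$ is at most a sufficiently small absolute constant. The least positive integer $k$ for which some method reaches accuracy $\varepsilon$ with at most $kn$ evaluations satisfies*

$$\frac{c'\nu}{\log2\nu}\le k\le\lceil\nu\rceil,$$

*where $c'>0$ is absolute.*

PROOF. Algorithm 3.1 gives the upper bound, so $\log2k\le2\log2\nu$. Theorem 4.2 then applies and gives $C(1-\gamma)k\log2k\ge\ln(1/\varepsilon)$. ∎

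We now turn to rounds. The proof uses a chain that is uncovered one link per round, as in Nemirovski [16]. The use of digits fixed on different time scales resembles the unpredictable paths of Benjamini, Pemantle and Peres [17].

**THEOREM 4.3.** *Let $d\ge2$, $k\ge1$ and $Q\ge1$ be integers, let $0<\gamma<1$, and put $\Lambda=\log(2kQ)$. There is a finite family of test mappings of order $d$, with a common sparsity pattern in a dimension $n\le C_dk\Lambda^4$, such that any method using $k$ rounds of width $Q$ has error at least*

$$\gamma^{\,C_d\,k\,Q^{1/(d-1)}\Lambda^2}$$

*with probability at least $9/10$ on some member of the family. Here $C_d$ depends only on $d$.*

PROOF. *Step 1. The hidden data.* Put

$$\ell=d-1,\qquad B=32(Q\Lambda)^{1/\ell},\qquad \lambda_p=\lceil2^{p+1}/B\rceil,\qquad L(t)=\lfloor\log(Bt)\rfloor,\qquad L=L(k).$$

For integers $p\ge0$ and $t\ge1$, we have $\lambda_p\le t$ exactly when $p<L(t)$. Let $r$ be the least positive integer with $2^r\ge20kr\ell L$. Both $L$ and $r$ are $O_d(\Lambda)$.

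The inputs are indexed by $i=(j,b,l,p)$, where $1\le j\le k+1$, $1\le b\le r$, $1\le l\le\ell$ and $0\le p<L$. We call $j$ the *rank* of $i$. Each input has a hidden sign $s_i$. For $j\ge2$, define the *key* $\kappa(j,b)\in\mathbb Z^\ell$ by

$$\kappa_l(j,b)=\sum_{p<L(j-1)}2^p\,s_{(j-\lambda_p,b,l,p)}. \tag{4.6}$$

It lies in the set $\mathcal K$ of vectors whose entries are odd integers in $(-2^L,2^L)$. It determines all the signs occurring in (4.6).

Each input $i$ of rank $j\ge2$ also has $r$ hidden tables $\alpha_{ib}:\mathcal K\to\{\pm1\}$. An *instance* is a pair $(s,\alpha)$ such that

$$\prod_{b=1}^r\alpha_{ib}(\kappa(j,b))=s_i \tag{4.7}$$

for all these inputs. There are $G=kr\ell L$ conditions (4.7). We call the entries occurring in them *key entries*.

*Step 2. The circuit.* Again the wiring is fixed, and $D,\delta$ come from Lemma 2.1. Put $a_j=(1+\delta)^{-\ell^2Bj}$, and let $x_i=s_ia_j$ for $i$ of rank $j$. For rank one, the output is the constant $(1+\delta)s_ia_1$.

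For $i$ of rank $j\ge2$, put $\eta=\delta a_j$. For each $b$ we compute

$$y_l=x_i+\ell\eta\,\kappa_l(j,b)\quad(1\le l\le\ell),\qquad y_0=x_i-\ell\eta\sum_l\kappa_l(j,b). \tag{4.8}$$

To do so, use the gate $(y,w)\mapsto P_{[y-h,y+h]}(w)$. Its value is $y+h\operatorname{sign}w$ whenever $|w|\ge|y|+h$. Starting from $x_i$, add the terms of (4.6) in order of increasing $p$, with $h=2^p\ell\eta$ and $w=\pm x_{(j-\lambda_p,b,l,p)}$. At each step

$$|y|+h\le a_j+\ell^2\,2^{p+1}\eta\le a_j(1+\ell^2B\lambda_p\delta)\le a_{j-\lambda_p}=|w|,$$

by Bernoulli's inequality. So (4.8) is obtained.

Now apply the two gates (2.3) with

$$\phi(\zeta)=\sum_{\kappa\in\mathcal K}\alpha_{ib}(\kappa)\,(\eta-\|\zeta-\eta\kappa\|)_+ .$$

The terms are supported on cubes with disjoint interiors. Thus $\phi$ is 1-Lipschitz, and each germ involves at most $2^\ell$ table entries. The two gates give $x_i\pm\eta\,\alpha_{ib}(\kappa(j,b))$. By Lemma 2.2(b) and (4.7), we obtain the output $x_i+\eta s_i=(1+\delta)x_i$.

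All node values lie in $[-1,1]$. The size is $O_d(k\Lambda^4)$ and $D=O_d(\Lambda)$. Since $a_{k+1}=\gamma^{D\ell^2B(k+1)}$, it suffices by averaging to prove the following: every deterministic method has error at least $a_{k+1}$ on at least nine tenths of the instances.

*Step 3. A simulation.* Draw signs $s$ and tables $\psi$ uniformly and independently, ignoring (4.7). To *adjust rank $j\ge2$* means the following. For each input of that rank, reset its first unread key entry so that (4.7) holds. If all its key entries have been read, record a *failure* and leave its tables unchanged.

In round $\tau$, let the method choose its points, adjust rank $\tau$ if $\tau\ge2$, and answer from the current data. Adjust rank $k+1$ after the method has produced its output.

By induction, for fixed $\psi$, the points of round $\tau$ depend only on signs of rank less than $\tau$. Likewise, the output is independent of the signs of rank $k+1$. It therefore has the correct signs at all inputs of that rank with probability at most $2^{-r}\le1/20$.

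We next bound the probability of failure. Fix $\psi$ and an input $i$ of rank $j\ge2$. A table occurs in four components, so at most $2^{\ell+2}Q$ of its entries are read in a round. For each $b$, specify a round $\tau_b<j$ and the number of one reading of table $(i,b)$ in that round.

Suppose that each specified reading is of the key entry. Then each sign $s_{(j-\lambda_p,b,l,p)}$ with $p<L(j-\tau_b)$ equals a prescribed function of signs of rank less than $\tau_b$. These constrained signs are distinct, and each has rank at least $\tau_b$. Revealing signs in order of rank shows that the event has probability at most $\prod_b2^{-\ell L(j-\tau_b)}$.

Summing over all specifications, the probability of failure at $i$ is at most

$$\Big(\sum_{t=1}^k2^{\ell+2}Q\Big(\frac2{Bt}\Big)^{\ell}\Big)^r\le\Big(\frac{2^{2\ell+2}Q\Lambda}{B^\ell}\Big)^r\le2^{-r}.$$

The probability of any failure is thus at most $G2^{-r}\le1/20$.

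Consequently, at least nine tenths of the pairs $(s,\psi)$ produce no failure and an output with a wrong sign at rank $k+1$. Such a pair ends in an instance. Only unread entries were changed, so the simulated run is the actual run on that instance, and its error is at least $a_{k+1}$.

The instance determines this run, and hence the locations of the $G$ entries that were reset. It therefore arises from at most $2^G$ of these pairs. Since there are exactly $2^G$ times as many pairs $(s,\psi)$ as instances, the proof is complete. ∎

**Corollary 4.2.** *Let $d\ge2$, $1/2\le\gamma<1$, $0<\varepsilon\le1/2$, and let $Q$ be an integer with $1\le Q\le(1-\gamma)^{1-d}$. The least positive number $K$ of rounds of width $Q$ in which a method reaches accuracy $\varepsilon$ satisfies*

$$\frac{c_d\,\nu}{Q^{1/(d-1)}\log^22\nu}\le K\le\frac{62\,\nu}{Q^{1/(d-1)}},$$

*where $c_d>0$ depends only on $d$.*

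PROOF. Put $\omega=Q^{1/(d-1)}$, and note that $\nu/\omega\ge\ln2$. If $\omega<10$, use Algorithm 3.1. Otherwise use Algorithm 3.2 with $q=\lfloor\omega/10\rfloor\ge\omega/20$. Its width is at most $(10q)^{d-1}\le Q$, and $\lceil3\nu/q\rceil\le62\nu/\omega$ rounds suffice.

It follows that $\log(2KQ)=O_d(\log2\nu)$. The lower bound now follows from Theorem 4.3 and the inequality $\ln(1/\gamma)\le2(1-\gamma)$. ∎

**Special Cases 4.1.**

i) For $d=1$, take $q=\lfloor1/(1-\gamma)\rfloor$ in Algorithm 3.2. Three evaluations per component then multiply the error bound by at most $5/6$, for every $\gamma$. So two variables per component are necessary in Theorem 4.2.

ii) Given a test mapping $F$, we may instead take $m\equiv-e$, $T=I-F$ and $\rho=1$. The lower bounds therefore hold also for complementarity problems with a fixed obstacle, and for equations $u=F(u)$.

iii) Take $d=2$ and $Q=1$ in Theorem 4.3, and add zero components if necessary. For $n\ge2$ and $\chi=1/(1-\gamma)\ge2$, guaranteeing error at most $1/2$ in dimension $n$ requires

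$$\Omega\big(\min\{n/\log^4n,\ \chi/\log^2\chi\}\big)$$

evaluations of the whole mapping. Algorithm 3.1 and [10,11] give $O(\min\{n\log\chi,\chi\})$ without assuming sparsity or isotonicity.

**CONCLUSION.** For contractions in the maximum norm that are known through evaluations, and in the range of Corollary 4.1, the simplest projection method is optimal in the worst case up to one logarithmic factor. This remains true for isotone mappings with two variables per component. A larger saving in total evaluations requires further structure. It remains open whether the logarithmic factor can be removed.
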